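# The Asymptotic Risk of the Edited Nearest Neighbor Rule and Its Dependence on Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wilson's rule deletes each training sample that is outvoted by its $K$ nearest neighbors and classifies by the nearest survivor. We consider two classes, odd $K$, Euclidean distance, and features having a density in $d$ dimensions. The risk is shown to converge to a functional of a Poisson process. Wilson's formula for the limit fails in some problems for every $K$ and $d$, but becomes exact as $d\to\infty$ with $K$ fixed. For all but finitely many pairs $(K,d)$, the edited rule has strictly smaller asymptotic risk than the $K$-nearest neighbor rule in every such problem in which the latter does not attain the Bayes risk. The gain is evaluated for large $K$ at posterior probabilities whose distance from $1/2$ is of order $K^{-1/2}$. It has two transitions, near $K=2^{d/2}$ and $K=d^{d/2}$. In a fixed dimension $d\ge2$ it is smaller than Wilson's prediction by a factor of order $K^{1/(2d)}$.**

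## I. Introduction

A nearest neighbor classifier inherits the label noise of its training set. Wilson [1] proposed removing some of this noise by one pass of editing. For almost everywhere continuous class densities, he proved that the nearest surviving sample converges to the sample being classified. He then gave a formula for the limiting risk. The formula does not involve the dimension, and it predicts that editing improves on the $K$-nearest neighbor rule.

Wagner [2] shortened the convergence proof. The formula, however, treats nearby samples as though they were edited independently, whereas they share voters and vote on one another. Penrod and Wagner [3], whose work is closest to ours, questioned Wilson's argument, suggested that his values are optimistic, and analyzed a modified rule in one dimension. Devijver and Kittler [4] changed the procedure to edit with held-out data. Devroye, Györfi, and Lugosi [5, Ch. 19] survey this literature. More recent work [6], [7] gives rates for rules that relabel samples instead of deleting them. We know of no published determination of the limit for Wilson's own rule in general dimension.

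### The Classification Problem

Let $(X,Y),(X_1,Y_1),\dots,(X_N,Y_N)$ be independent and identically distributed, with $Y=\pm1$. We assume only that $X\in\mathbb R^d$ has a density $f$. Put $\eta(x)=P(Y=1\mid X=x)$ and $\mu(x)=|2\eta(x)-1|$. Risk means probability of error, and $R^*$ is the Bayes risk. Throughout, $K=2m-1$ is odd.

### The Edited Rule

Each training label is compared with the majority label of the $K$ nearest other training samples. All samples that disagree are deleted simultaneously. A new sample receives the label of the nearest survivor, or an arbitrary label if none survives.

A label has *bias* $\mu$ if it equals $1$ with probability $p=(1+\mu)/2$ and $-1$ with probability $q=1-p$. Let $a=a(\mu)$ be the probability that $K$ independent such labels have a negative sum. The asymptotic risk of the $K$-nearest neighbor rule is [5], [8]

$$R_K=R^*+E[\mu(X)\,a(\mu(X))].$$

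In this notation, Wilson's formula for the edited rule reads

$$R_K-\tfrac12E[\mu(X)\Delta^W_K(\mu(X))],\qquad \Delta^W_K(\mu)=\frac{2\mu\, a(1-a)}{qa+p(1-a)} .$$

We find the function $\Delta_{K,d}$ that must replace $\Delta_K^W$. The main result, Theorem 4, is that this function is strictly positive on $(0,1)$ for all but finitely many pairs $(K,d)$. Theorem 5 evaluates it for large $K$.

## II. Preliminary Development

### The Limiting Model

Take a homogeneous Poisson process in $\mathbb R^d$, scaled so that a ball of radius $\rho$ contains $\rho^d$ points on average. Number its points $x_1,x_2,\dots$ by distance from the origin, and give them independent labels $Y_i$ of bias $\mu$. Let $N_i$ be the set of indices of the $K$ nearest neighbors of $x_i$, and let $\bar N_i=N_i\cup\{i\}$. Write

$$S(A)=\sum_{j\in A}Y_j,\qquad S_i=S(N_i),\qquad V_i=\operatorname{sgn}S_i,\qquad \tau=\min\{i:Y_i=V_i\}.$$

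Thus $V_i$ is the vote on $x_i$, and $V_\tau$ is the decision of the edited rule. The *gain* is

$$\Delta_{K,d}(\mu)=EV_\tau-EV_1 .$$

It vanishes at $\mu=0$ and $\mu=1$, so we take $0<\mu<1$ in the estimates below.

A *graph* $G$ is any family of $K$-element sets $N_i\subset\mathbb N\setminus\{i\}$. For a fixed graph, let $\Delta(G)=EV_\tau-EV_1$ and $\Delta_n(G)=EV_{\tau\wedge n}-EV_1$. Put $[n]=\{1,\dots,n\}$ and $D_{li}=|N_l\setminus N_i|$. The numbers $D_{li}$ satisfy the triangle inequality.

### Elementary Estimates

The letters $c,C$ denote positive absolute constants. Put $\sigma=\sqrt{1-\mu^2}$ and $\lambda=\operatorname{artanh}\mu$. The law of the labels in a finite set $A$ has density $\sigma^{|A|}e^{\lambda S(A)}$ with respect to fair labels, whose expectation is written $E_0$.

Let $b$ be the probability that $K+1$ labels sum to zero. If $M$ of $K$ labels are negative, then

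$$P(M=m+j)=\frac b{2p}\Big(\frac qp\Big)^j\prod_{i=1}^j\frac{m-i}{m+i}\le \frac b{2p}\Big(\frac qp\Big)^je^{-j^2/m}. \tag{1}$$

With Stirling's formula, this gives

$$b\asymp K^{-1/2}\sigma^{K+1},\qquad \frac b2\le a\le\min\Big(\frac b{2\mu},\,C\sqrt K\,b\Big),\qquad \mu a\le\Delta_K^W\le4\mu a. \tag{2}$$

It also gives $P(|S_j|\le v)\le Cvb$ for $1\le v\le 1/\mu$ and $\mu\le1/2$. A sum of $k$ independent labels with biases in $[0,1/2]$ takes any given value with probability at most $C(1+k)^{-1/2}$.

We use three other standard facts.

- *Mecke's formula* [9]. The expected number of points, or ordered pairs of points, of a Poisson process having a property is the integral, against the intensity, of the probability that it holds after those points are inserted.
- *The Margulis–Russo formula* [10]. The derivative of the mean of an increasing $\pm1$-valued function, with respect to the common bias of a set of independent labels, is the expected number of those labels that are pivotal.
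- *Markov's inequality.* A polynomial of degree $n$ bounded by $1$ on $[-1,1]$ has derivative bounded by $n^2$ there.

### Truncation of the Search

**Lemma 1.** *For every graph, $\tau$ is finite almost surely. With $\varepsilon_n=\sup_jP(\tau>n\mid V_j=-1)$,*

$$|\Delta(G)-\Delta_n(G)|\le Cn^2K^3\varepsilon_n\,\mu a .$$

*In particular, $|\Delta(G)|\le CK^3\mu a$.*

*Proof:* Let an event $\mathcal E$ depend on at most $v$ labels. On any finite set of indices, the arcs $i\to N_i$ form a graph of average degree at most $2K$. Every such graph can therefore be colored with $2K+1$ colors. Hence $[j]$ contains at least $(j-v)_+/(2K+1)$ indices that have no arcs between them and on whose labels $\mathcal E$ does not depend. Given all other labels, these indices are deleted independently, each with probability at most $p$. So

$$P(\mathcal E,\ \tau>j)\le P(\mathcal E)\,p^{(j-v)_+/(2K+1)}, \tag{3}$$

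and $\tau$ is finite.

For $j>n$, let $A_j=\{\tau=j,\,V_j=-1,\,V_n=1\}$, and let $A_j'$ be its image under negation of all labels. Then

$$\Delta(G)-\Delta_n(G)=2\sum_{j>n}[P(A_j')-P(A_j)].$$

Take $v=(n+1)(K+1)$. Applying (3) to $\{\tau>n,V_j=-1\}$ and to $\{\tau>n,V_n=-1\}$ bounds both probabilities by $\varepsilon_na\,p^{(j-1-v)_+/(2K+1)}$.

Suppose $\mu\le1/2$. The events depend on at most $j(K+1)$ labels, so the smaller probability is at least $(q/p)^{j(K+1)}\ge1-2\mu j(K+1)$ times the larger. Summing over $j$ proves the bound.

Suppose $\mu>1/2$. Then $\sum_j P(A'_j)\le\varepsilon_na$. For all but at most $v$ indices $j$, the label $Y_j$ is independent of $\{\tau>n,V_j=-1\}$. Including $Y_j=-1$ in that event gives the bound on $P(A_j)$ an extra factor $q$. Since $1-p^{1/(2K+1)}\ge q/(2K+1)$, we get $\sum_j P(A_j)\le CnK\varepsilon_na$.

The last assertion is the case $n=1$. Q.E.D.

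### A Decomposition of the Gain

Put $F_n=V_n$ and $F_l=\operatorname{maj}(Y_l,V_l,F_{l+1})$ for $l<n$. Each $F_l$ is an odd increasing function of the labels, and $F_1=V_{\tau\wedge n}$. Since $F_l=\frac12(V_l+F_{l+1})+Y_l1\{V_l\ne F_{l+1}\}$ and all votes have the same mean,

$$\Delta_n(G)=\sum_{l<n}2^{1-l}e_l,\qquad e_l=E[Y_l;\,V_l\ne F_{l+1}]. \tag{4}$$

We shall compare $e_l$ with the pair terms $w_{li}=E[Y_l;\,V_l\ne V_i]$. If $H^\pm$ denotes a function $H$ with $Y_l$ set to $\pm1$, then

$$E[Y_lH]=\mu EH+2pq\,E[H^+-H^-]. \tag{5}$$

For $l\in N_i$ we have $2pq\,P(S_i=Y_l)=mb/K$. Therefore

$$w_{li}=\mu P(V_l\ne V_i)-1\{l\in N_i\}\,\frac{mb}K\,E[V_l\mid S_i=Y_l]. \tag{6}$$

The conditional mean in (6) is zero when the labels outside $N_i$ are fair, and it increases with their bias. Hence

$$w_{li}\le\mu P(V_l\ne V_i)\le2\mu a. \tag{7}$$

## III. Asymptotic Properties of the Edited Rule

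### Convergence of the Risk

The first proof uses the local Poisson approximation familiar from geometric probability [11].

**Theorem 1.** *If $X$ has a density, then as $N\to\infty$ the risk of the edited rule converges to*

$$R_{K,d}=R_K-\tfrac12E[\mu(X)\Delta_{K,d}(\mu(X))].$$

*The risk conditional on the training set converges in probability to the same limit. For every odd $K$ and every $d$, we have $\Delta_{K,d}(\mu)<\Delta_K^W(\mu)$ for all $\mu<1$ sufficiently close to $1$.*

*Proof:* Almost every value $x$ of $X$ is a Lebesgue point of $f$ and $\eta f$ with $f(x)>0$. Center the sample at $x$ and magnify it by $(Nf(x)v_d)^{1/d}$, where $v_d$ is the volume of the unit ball. On each bounded ball, the mean measure of the labeled sample converges in total variation to that of the limiting model. Hence so does its law. Here we exchange the classes if $\eta(x)<1/2$.

By Lemma 1, a large ball contains $x_1,\dots,x_\tau$ and their $K$-nearest neighbor balls with probability close to one. This event, and the decision on it, are determined by the sample inside the large ball. The local risk therefore tends to

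$$q+\mu P(V_\tau=-1)=q+\mu(a-\Delta_{K,d}/2).$$

At two distinct points $x$, the local samples converge jointly to independent processes. Dominated convergence gives convergence of the mean of the conditional risk and shows that its variance tends to zero.

For the last assertion, consider the following event of probability $\pi_0>0$. The point $x_1$ is within $0.1$ of the origin, $K+1$ points are within $0.1$ of a given unit vector, and there are no others within distance $3$ of the origin. On this event $N_1\subset\bar N_2=\{2,\dots,K+2\}$. If $Y_1=1$, and $m+1$ labels in $\bar N_2$ including $Y_2$ are negative, then $\tau=2$ and $V_\tau=-1$. Adding the case $Y_1=V_1=-1$ gives

$$P(V_\tau=-1)\ge qa+\pi_0p^{K+1}q^{m+1}.$$

Wilson's value of this probability is $qa/(qa+p(1-a))=qa+O(q^{m+2})$ as $q\to0$. Q.E.D.

### Convergence in High Dimension

Nearest neighbor graphs are known to resemble branching processes in high dimension [12]. This restores the independence that Wilson's formula needs.

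**Theorem 2.** *For fixed odd $K$, $\Delta_{K,d}(\mu)/\Delta_K^W(\mu)\to1$ as $d\to\infty$, uniformly in $0<\mu<1$.*

*Proof:* Fix $n$. By Mecke's formula, for a large constant $L$ the points $x_1,\dots,x_n$ have norms and $K$th neighbor distances at most $L^{1/d}$, with probability close to one uniformly in $d$. Their mutual distances tend in probability to $\sqrt2$.

For large $d$, two balls of radius $L^{1/d}$ whose centers are at least $1.3$ apart meet inside a ball of radius $0.9$. The mean number of points in that ball tends to zero. Another use of Mecke's formula shows that $\bar N_1,\dots,\bar N_n$ are disjoint with probability tending to one.

On this event the pairs $(Y_i,V_i)$, $i\le n$, are independent, and each is deleted with probability $\beta=pa+q(1-a)\le1/2$. Thus $\Delta_n(G)=(1-\beta^{n-1})\Delta^W_K$. Any $N_j$ meets at most $K$ of the disjoint sets, so $\varepsilon_n\le2^{K-n}$. Lemma 1 and (2) now give

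$$\limsup_{d\to\infty}\,\sup_\mu|\Delta_{K,d}/\Delta_K^W-1|\le C_Kn^22^{-n}.$$

Let $n\to\infty$. Q.E.D.

### Estimates for Many Neighbors

From now on, put

$$s=\lceil\log^2K\rceil,\qquad n=s^2,\qquad D=K^{1-1/d},$$

and let $\omega_i=2^{1-i}$ for $i<n$, with $\omega_n=2^{2-n}$. Write $A\lesssim B$ if $A\le(\log K)^CB$ for large $K$. A quantity is *negligible* if it is $O(K^{-A})$ for every $A$. Both conventions are uniform in $d$ and $\mu$.

**Theorem 3.** *There is an absolute constant $K_0$ such that the following hold for odd $K\ge K_0$ and $0<\mu<1$.*

a) *If $d\ge2$ and $\mu\ge K^{-1/16}$, then $\Delta_{K,d}\ge\mu a$.*

b) *If $d\ge2$ and $\mu\le K^{-1/16}$, then $\Delta_{K,d}\gtrsim b\min(1,\mu\sqrt D)$ and*

$$\Delta_{K,d}=\sum_{l<i\le n}\omega_i\,Ew_{li}+O(K^{-1/17})\,b\min(1,\mu\sqrt D). \tag{8}$$

c) *If $d=1$, then $c\mu b\le\Delta_{K,1}\lesssim\mu b$.*

Parts a) and b) are proved in Appendix I, and part c) in Appendix II.

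### Comparison with the $K$-Nearest Neighbor Rule

**Theorem 4.** *For all but finitely many pairs $(K,d)$ with $K$ odd, $\Delta_{K,d}(\mu)>0$ for every $0<\mu<1$. For these pairs,*

$$R_{K,d}<R_K$$

*in every problem in which $X$ has a density and $R_K>R^*$.*

*Proof:* Theorem 3 covers every $d$ when $K\ge K_0$. For each $K<K_0$, Theorem 2 covers all but finitely many $d$. The condition $R_K>R^*$ is equivalent to $P(0<\mu(X)<1)>0$, so Theorem 1 gives the strict inequality. Q.E.D.

### The Size of the Gain

The local excess risk $\mu a$ of the $K$-nearest neighbor rule is largest when $\mu$ is of order $K^{-1/2}$. We evaluate the gain on this scale. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $u(t,r)$ be the probability that two jointly normal variables with mean $t$, variance $1$, and correlation $r$ have opposite signs. At $\mu=t/\sqrt K$, Wilson's formula gives

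$$\sqrt K\Delta_K^W\to2t\,u(t,0)=4t\Phi(t)\Phi(-t).$$

**Theorem 5.** *Fix $t>0$, and let $K\to\infty$ through odd values.*

a) *If $d\to\infty$ at any rate, then*

$$\sqrt K\,\Delta_{K,d}(t/\sqrt K)=2t\,u(t,r)-2\alpha\,\varphi(t)\left[2\Phi\left(t\sqrt{\frac{1-r}{1+r}}\right)-1\right]+o(1),$$

*where*

$$\alpha=\Phi\left(\frac{2\log K-d\log2}{\sqrt d}\right),\qquad r=2\Phi\left(-\sqrt{d/2}\;K^{-1/d}\right).$$

b) *If $d\ge2$ is fixed, then $\Delta_{K,d}(t/\sqrt K)\sim c_d\,t\varphi(t)\,K^{-1/2-1/(2d)}$, where*

$$c_d=\sqrt{\kappa_d/\pi}\sum_{1\le l<i}2^{1-i}E|x_l-x_i|^{1/2},\qquad \kappa_d=\frac{v_{d-1}}{v_d}.$$

c) *If $d\ge2$ is fixed and $\mu(X)$ has a bounded density $\psi$ that is right-continuous and positive at $0$, then*

$$R_K-R_{K,d}\sim\tfrac14c_d\,\psi(0)\,K^{-3/2-1/(2d)}.$$

The proof is in Appendix III. Three consequences may be noted.

1) At $\mu=t/\sqrt K$ with $K\to\infty$, the ratio $\Delta_{K,d}/\Delta_K^W$ has the following limits.

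| Range of $K$ | Limit of the ratio |
|---|---|
| $\alpha\to0$ (below $2^{d/2}$) | $1$ |
| $\alpha\to1$ and $K^{1/d}/\sqrt d\to0$ | $1-\dfrac{\varphi(t)(2\Phi(t)-1)}{2t\,\Phi(t)\Phi(-t)}$ |
| $K^{1/d}/\sqrt d\to\infty$ (above $d^{d/2}$) | $0$ |

The first transition occurs when the samples nearest the origin begin to vote on one another. The second occurs when they begin to share a positive fraction of their voters.

2) The ratio tends to $1$ if and only if $\alpha\to0$. For bounded $d$ it tends to $0$, by Theorems 3c) and 5b). For $d\to\infty$, use Theorem 5a), together with $u(t,r)\le u(t,0)$ and $u(t,1)=0$.

3) In the problems of part c), Wilson's formula predicts an improvement of order $K^{-3/2}$. It overstates the true improvement by an unbounded factor.

## IV. Conclusions

For two classes, odd $K$, and features with a density, the limiting risk of the edited rule is determined by $K$, the dimension, and the law of the posterior probability. Wilson's formula is its limit in high dimension. His qualitative conclusion, that editing improves on the $K$-nearest neighbor rule, holds for the original rule outside a finite set of pairs $(K,d)$. We have not determined that set, which may be empty. Even values of $K$ and problems with more than two classes are not treated.

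## Appendix I

### Many Neighbors in Two or More Dimensions

Let $d\ge2$ and let $K$ be large. Parts a) and b) of Theorem 3 are proved in six steps.

1) The Poisson graph is regular, in a sense defined below, except with negligible probability.
2) On regular graphs, $\varepsilon_n$ is negligible.
3) For large bias, the gain is at least $\mu a$.
4) For small bias, the gain is close to a sum of pair terms.
5) The error in this approximation vanishes linearly at $\mu=0$.
6) The pair terms are nonnegative, and their sum exceeds the error.

*Details of Proof:*

**1) Geometry.** Let $\delta_{li}=|x_l-x_i|$, and let $\rho_i$ be the $K$th neighbor distance of $x_i$. Let $h(z)$ be the fraction of a unit ball not covered by a translate at distance $z$. This is the probability that one coordinate of a uniform point of the ball is at most $z/2$ in absolute value. The density of that coordinate is even and unimodal, with value $\kappa_d\le d$ at zero. Hence

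$$\min(1,z/2)\le h(z)\le\kappa_dz,\qquad h(z)\sim\kappa_dz\quad(z\to0).$$

Put $h_{li}=h(\delta_{li}/\rho_l)$. Compare the two balls of radius $\rho_l$ centered at $x_l$ and $x_i$. The number $|\bar N_l\setminus\bar N_i|=|\bar N_i\setminus\bar N_l|$ lies between the number of points in the first ball only and the number in the second only. This follows by considering $\rho_i\ge\rho_l$ and $\rho_i<\rho_l$ separately, and it also holds for $d=1$. That number differs from $D_{li}$ by at most one.

For two inserted points, condition on $\rho_l$. Apart from at most three points, the first count is binomial with $K-1$ or $K-2$ trials and success probability $h_{li}$. The second is Poisson with mean $\rho_l^dh_{li}$. Bernstein's inequality and Mecke's formula show that, outside a negligible event, for all distinct $l,i\le n$,

$$|x_n|^d\le2n,\qquad|\rho_i^d-K|\le\sqrt K\log K,\qquad |D_{li}-Kh_{li}|\le C\big(\sqrt{Kh_{li}}\log K+\log^2K\big). \tag{9}$$

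Call two points *separated* if their distance is at least $K^{-1/4}$. Suppose that no $s$ of the first $n=s^2$ points are mutually separated. By considering a maximal separated family, one of them has at least $s$ others within $K^{-1/4}$. Together with $|x_n|^d\le 2n$, this has probability at most $2nK^{-s/2}$.

Call the configuration *regular* if (9) holds and some $I\subset[n]$ of size $s$ is mutually separated. Irregularity has negligible probability.

On regular configurations,

$$\min(K,\delta_{li}D/4)\le Kh_{li}\le\min(K,2\kappa_d\delta_{li}D). \tag{10}$$

Since $D\ge\sqrt K$, separated pairs have $D_{li}\ge K^{1/4}/8$. All pairs have $D_{li}\lesssim D$: use $\delta_{li}\le4n$ if $d\le\log K$, and $K\le eD$ otherwise. Finally, Mecke's formula gives

$$P\big(\text{regular, and }\min\nolimits_{l<i\le n}\delta_{li}<z\big)\le2nz^d. \tag{11}$$

**2) The tail.** Fix a regular graph and an index $j$. Put $\theta=\frac12+2K^{-1/4}$. By (1), given $V_j=-1$, at most $\theta K$ labels of $N_j$ are negative, except with negligible probability. The labels of $N_j$ are exchangeable, so for every set $J$,

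$$P(Y_i=-1\text{ for all }i\in J\mid V_j=-1)\le\theta^{|J|}+\text{negligible}. \tag{12}$$

We also need a bound for two negative votes. These force $S_i+S_j\le-2$. Since $e^{-\lambda}\le\sigma$,

$$P(V_i=V_j=-1)\le e^{-\lambda}Ee^{-\lambda(S_i+S_j)/2}\le\sigma^{K+1}\Big(\frac{1+\sigma}2\Big)^{D_{ij}}\le C\sqrt K\,a\,e^{-\mu^2D_{ij}/4}. \tag{13}$$

*Suppose $\mu\ge K^{-1/16}$.* At most one $i\in I$ has $D_{ij}<K^{1/4}/16$. If $\tau>n$, then either the other indices of $I$ all have negative labels or one of them has a negative vote. Given $V_j=-1$, both events are negligible, by (12) and (13).

*Suppose $\mu\le K^{-1/16}$.* Put $T_i=S(N_i\setminus I)$, and call $i\in I$ *critical* if $|T_i|\le s$. Fix an integer $k$, and condition on the labels outside $I$. These determine all noncritical votes. If fewer than $2^k$ indices are critical, then $\tau>n$ has conditional probability at most $p^{s-2^k}$. Also, $V_j=-1$ implies $T_j\le s$, an event of probability at most $P(S_j\le 2s)\le Csa$. This case contributes a negligible multiple of $a$.

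Now fix $2^k$ indices of $I$ and bound the probability that all are critical. Form the Venn diagram of their sets $N_i\setminus I$. Any two of these sets are distinguished by a cell of size at least $c_kK^{1/4}$, where $c_k>0$ depends only on $k$. The incidence matrix of the sets against such cells therefore has $2^k$ distinct rows. Its rank is at least $k$, because a subspace of dimension $k'$ contains at most $2^{k'}$ zero-one vectors [13].

Choose a nonsingular $k\times k$ submatrix and condition on the labels outside its $k$ cells. At most $(2s+1)^k$ vectors of cell sums make all the indices critical. The probability is thus at most $C_k(sK^{-1/8})^k$, under any product law with biases in $[0,1/2]$.

Apply this with the labels in one of the sets $N_i\setminus I$ made fair. On $\{|T_i|\le s\}$, the density of the original law with respect to this one is at most $C\sigma^{K+1}\le C\sqrt Ka$. Summing over the choices of indices gives at most

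$$C_k\,s^{2^k+k}K^{1/2-k/8}a.$$

As $k$ is arbitrary, $\varepsilon_n$ is negligible.

By Lemma 1, we may now replace $\Delta(G)$ by $\Delta_n(G)$ on regular graphs and discard irregular graphs. The total error is a negligible multiple of $\mu a$, and hence of $\mu b$.

**3) Large bias.** Let $\mu\ge K^{-1/16}$, and suppose the graph is regular and all of the first $n$ points are separated. If $V_{\tau\wedge n}=-1$, then one of the following occurs:

- two of the first $n$ votes are negative;
- $\tau>n$ and $V_n=-1$;
- $Y_1=\dots=Y_j=V_j=-1$ for some $j\le n$.

The first two have probabilities that are negligible multiples of $a$. In the third, $Y_j$ is independent of the other conditions. By (12),

$$P(V_{\tau\wedge n}=-1)\le a\Big(\frac q{1-\theta}+\text{negligible}\Big)=a\big(1-\mu+O(K^{-1/4})\big).$$

The remaining regular graphs have probability at most $2nK^{-1/2}$ by (11), and on them $P(V_{\tau\wedge n}=-1)\le na$. Hence $\Delta_{K,d}\ge2a(\mu-O(K^{-1/4}))\ge\mu a$. This proves a).

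**4) Reduction to pairs.** For the rest of this appendix, $\mu\le K^{-1/16}$. Put

$$D_*=\min_{l<i\le n}D_{li},\qquad\gamma=K^{-1/16}+(1+D_*)^{-1/2},$$

$$W=V_{\tau\wedge n}-V_1-\sum_{l<i\le n}\omega_iY_l1\{V_l\ne V_i\}.$$

*Lemma:* $|EW|\lesssim b\gamma$ for every graph.

*Proof:* Fix $l<n$ and set

$$H=1\{V_l\ne F_{l+1}\}-\sum_{i=l+1}^n2^{l-1}\omega_i1\{V_l\ne V_i\}.$$

By (4), it suffices to show $|E[Y_lH]|\lesssim b\gamma$. Regard $H$ as a function of the votes $V_l,\dots,V_n$ and the labels $Y_{l+1},\dots,Y_{n-1}$. *If the votes are held fixed and these labels are independent and fair, then $H$ has mean zero.* Indeed, $F_{l+1}$ then selects the vote with index $i$ with probability $2^{l-1}\omega_i$. We use this observation on both terms of (5).

Outside an event of probability $Cn^2b$, all sums $S(N_i\setminus[n])$, $i\le n$, exceed $n$ in absolute value. The labels outside $[n]$ then fix the votes. The law of the labels in $[n]$ is within $n\mu$ of the fair law in total variation, and $H=0$ unless some vote is negative. Therefore

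$$|EH|\le Cn^2(b+\mu a)\le Cn^2b.$$

Next, $H^+\ne H^-$ requires one of the events $\mathcal P_j=\{S_j-Y_l=0\}$, with $l<j\le n$ and $l\in N_j$. Each has probability at most $Cb$. Two of them occur together with probability at most $Cb(1+D_*)^{-1/2}$, since the labels in $N_{j'}\setminus N_j$ are independent of $\mathcal P_j$. It remains to show

$$|E[H^\pm\mid\mathcal P_j]|\lesssim\gamma.$$

Draw a labeling $Y$ of the indices other than $l$ conditionally on $\mathcal P_j$. Overwrite its labels on $[n]\setminus\{l\}$ with an independent vector $y'$ having the same law as those labels. Restore $\mathcal P_j$ by flipping the fewest possible labels in $N_j\setminus[n]$, chosen uniformly among those of the required sign. By exchangeability, the new labeling has the same law as $Y$.

No sum $S_i$ changes by more than $4n$. For $i\ne j$, the labels in $N_i\setminus N_j$ are independent of $\mathcal P_j$. So, outside an event depending only on $Y$ and of probability at most $Cn^2(1+D_*)^{-1/2}$, all votes with $i\le n$, $i\ne j$, are unchanged for both values of $Y_l$. The remaining vote is $V_j=Y_l$.

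Finally, $y'$ is independent of $Y$, and its law is within $C(n\mu+n^2/K)$ of the fair law. The observation above gives the required bound. Q.E.D.

**5) Vanishing of the error at zero.** Fix a regular graph and put $U=\bigcup_{i\le n}\bar N_i$. By step 1, there is a deterministic $\Lambda$ with $\sqrt D\le\Lambda\lesssim\sqrt D$ and $|U|-K\le\Lambda^2$. Write

$$EW=\sigma^{|U|}\Psi(\lambda),\qquad\Psi(\lambda)=E_0[We^{\lambda S(U)}].$$

Both $W$ and $\Psi$ are odd, and $|W|\le C$. For $|\lambda|\le1/(2\Lambda)$ we have $\sigma^{|U|}\asymp\sigma^{K+1}$. Step 4 therefore gives $|\Psi|\lesssim\gamma K^{-1/2}$ on this interval.

If $W\ne0$, the first $n$ votes take both signs, so

$$|S(U)|\le\Sigma:=\max_{i\le n}|S(U\setminus N_i)|.$$

Each of these sums has at most $\Lambda^2$ terms, whence $E_0e^{\Sigma/\Lambda}\le2n\sqrt e$. On the interval, $\Psi$ consequently differs from its Taylor polynomial of degree $n$ by at most $C|\lambda|\Lambda n2^{-n}$. That polynomial vanishes at zero, and Markov's inequality bounds its derivative. We obtain $|\Psi(\lambda)|\lesssim|\lambda|\Lambda\gamma K^{-1/2}$ on the interval.

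Using step 4 directly for larger $\lambda$, we conclude that

$$|EW|\lesssim\gamma\,b\min(1,\mu\sqrt D).$$

By (11), the integral of $\gamma$ over regular graphs is $O(K^{-1/16})$. Since $EW=\Delta_n(G)-\sum\omega_iw_{li}$, this proves (8). The pair terms on irregular graphs can be discarded by (7) and the next lemma.

**6) Positivity of the pair terms.**

*Lemma:* For every graph, $w_{li}\ge0$. If $k=D_{li}$ exceeds an absolute constant and $\mu\le1/2$, then $w_{li}\ge cb\min(1,\mu\sqrt k)$.

*Proof:* Let $A=N_l\setminus N_i$ and $B=N_i\setminus N_l$. Put

$$\xi=S(A)+S(B),\qquad\zeta=S(A)-S(B),\qquad y=(S_l+S_i)/2.$$

The votes differ exactly when $|y|<|\zeta|/2$. If $l\notin N_i$, then $w_{li}=\mu P(V_l\ne V_i)\ge0$.

If $l\in N_i$, then $l\in B$. Symmetry within and between $A$ and $B$ gives $2kw_{li}=E[\xi;V_l\ne V_i]$. Let $g$ be the mass function of $S(N_l\cap N_i)$ for fair labels. Under the fair law, $(\xi,|\zeta|)$ and $(-\xi,|\zeta|)$ have the same distribution. Hence

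$$2kw_{li}=2\sigma^{K+k}E_0\Big[\xi1\{\xi>0\}\sum_{|y|<|\zeta|/2}g(y-\xi/2)\sinh\lambda(y+\xi/2)\Big].$$

For $y>0$ and $\xi>0$ we have $g(y+\xi/2)\le g(y-\xi/2)$. The terms at $y$ and $-y$ therefore total at least

$$g(y-\xi/2)[\sinh\lambda(y+\xi/2)-\sinh\lambda y]\ge\tfrac12g(y-\xi/2)e^{\lambda(y+\xi/2)}(1-e^{-\lambda\xi/2}).$$

The term at $y=0$ satisfies the same bound. Thus

$$2kw_{li}\ge E[\xi(1-e^{-\lambda\xi/2});\ \xi>0,\ y\ge0,\ V_l\ne V_i]\ge0. \tag{14}$$

Put $z=\min(\sqrt k,1/\mu)$ and consider the event

$$-z\le S_i<0,\qquad|S(B)|\le3\sqrt k,\qquad S(A)\ge\mu k+6\sqrt k.$$

By the equality in (1), the first condition has probability at least $czb$. Given such an $S_i$, the sum $S(B)$ has mean in $[-\sqrt k,0]$ and variance at most $k$. The second condition thus has conditional probability at least $3/4$. The third is independent of these, and has probability at least $c$ by the central limit theorem.

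On this event $V_l\ne V_i$, $y>0$, and $\xi\ge\mu k+3\sqrt k$. Now $\mu z=\min(1,\mu\sqrt k)$ and $(\mu k+\sqrt k)z\ge k$. The first relation proves the bound when $l\notin N_i$. The second proves it, through (14), when $l\in N_i$. Q.E.D.

By (9)–(11), $D_{12}\ge D/(8n)$ with probability tending to one. Hence $Ew_{12}\gtrsim b\min(1,\mu\sqrt D)$. All other pair terms are nonnegative, and the error in (8) is smaller by a power of $K$. This proves b). Q.E.D.

## Appendix II

### Many Neighbors on the Line

On the line, nearby neighborhoods differ in only a few points, and the reduction to pairs is not accurate enough. We prove Theorem 3c) in four steps. Put $Z_i=S(\bar N_i)$.

**1) Geometry.** Rescale to unit intensity and list the points in increasing order as $z_j$. Outside a negligible event, the following hold among the $3K$ points on each side of the origin. Every gap is at most $s/4$, and any $k\ge s$ consecutive gaps have total length in $[k/2,2k]$. Call such a configuration regular.

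The $K+1$ points nearest a location form the block $z_j,\dots,z_{j+K}$ when the location is between $M_{j-1}$ and $M_j$, where $M_j=(z_j+z_{j+K+1})/2$. On a regular configuration, the first $n$ points span at most $2n$, and $M_j-M_{j-1}\le s/4$. It follows that the blocks $\bar N_1,\dots,\bar N_n$

- all contain $[n]$;
- are shifts of one another by at most $4n+1$ positions;
- include at least $s$ distinct blocks, since $s+1$ points cannot share one.

**2) The tail.** If $\tau>n$, then either the first $n$ labels are all negative or $V_i=-1$ for some $i\le n$. The derivation of (12) applies to every graph and handles the first case.

For the second, condition on the labels outside $N_i$ and on the number $M$ of negative labels in $N_i$. Given $V_i=-1$, we have $m\le M\le\theta K$ except with negligible probability. While only $O(n)$ labels of $N_i$ have been revealed, the next takes either value with conditional probability at least $1/3$.

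Choose $s-1$ indices $l\le n$ whose blocks differ from one another and from $\bar N_i$. Treat them in order of increasing shift from $\bar N_i$. We have

$$Z_l=Z_i+S(\bar N_l\setminus\bar N_i)-S(\bar N_i\setminus\bar N_l).$$

The last set is an end segment of $\bar N_i$, is disjoint from $[n]$, and contains an unrevealed label. Reveal that segment and then $Y_l$. With conditional probability at least $1/9$, $Z_l$ is nonzero and $Y_l$ has its sign, so that $l$ survives.

Hence $P(\tau>n\mid V_i=-1)\le(8/9)^{s-1}+\text{negligible}$. Thus $\varepsilon_n$ is negligible on regular graphs. By Lemma 1, it suffices to estimate (4) on these graphs.

**3) Exchange of labels.** With $\operatorname{sgn}0=0$, we have $Y_lV_l=Y_l\operatorname{sgn}Z_l-1\{Z_l=0\}$. Therefore

$$2e_l=b\,E[F_{l+1}\mid Z_l=0]+E[Y_lH],\qquad H=1-F_{l+1}\operatorname{sgn}Z_l. \tag{15}$$

Let $U=\bigcup_{i\le n}\bar N_i$ and $Q=\{l\}\cup\big(\bigcap_{i\le n}\bar N_i\setminus[n]\big)$. Then $|U\setminus Q|\le Cn$. The function $H$ is symmetric in the labels of $Q$, so

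$$E[Y_lH]=E[S(Q)H]/|Q|.$$

If $H\ne0$, some $Z_i$ is nonnegative and some $Z_j$ is nonpositive. Then $|S(Q)|$, $|S(U)|$, and $|Z_j|$ are at most $Cn$. Each nonpositive value of $Z_j$ has probability at most $b$, so $P(H\ne0)\le Cn^2b$.

The function $S(Q)H$ is odd. On its support, a labeling and its negative have probabilities differing by at most $Cn\mu$ times the larger. Consequently

$$|E[Y_lH]|\lesssim\mu b/K.$$

Given $Z_l=0$, the labels in $\bar N_l$ have a symmetric law that does not depend on $\mu$. The Margulis–Russo formula, applied to the at most $Cn$ labels in $U\setminus\bar N_l$, gives

$$0\le E[F_{l+1}\mid Z_l=0]\le Cn\mu.$$

This proves the upper bound in c). For the lower bound, it remains to show $E[F_2\mid Z_1=0]\ge c\mu$ on a set of graphs of probability at least $c$.

**4) A pivotal label.** Fix a large constant $L$. With positive probability independent of $K$,

$$x_1\in(0,1),\qquad x_2\in(L+1,L+2),\qquad x_3\in(-L-3,-L-2).$$

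Given these points, the rest of the process is Poisson outside $[-|x_3|,|x_3|]$. Apply the comparison of balls from Appendix I, step 1, to $x_1,x_2$ and to $x_1,x_3$. Up to a boundary point, the four counts are asymptotically Poisson with means in $[L,L+4]$. For large $L$ and $K$, with conditional probability at least $1/2$, the block $\bar N_2$ is a right shift of $\bar N_1$ and $\bar N_3$ is a left shift, each by between $1$ and $2L$ positions.

For such a regular graph, choose $j\in\bar N_2\setminus\bar N_1$ and prescribe the following labels:

- $Y_2=1$ and $Y_3=-1$;
- positive labels on $\bar N_1\setminus\bar N_3$;
- negative labels on $\bar N_3\setminus\bar N_1$, on $\bar N_1\setminus\bar N_2$, and on $(\bar N_2\setminus\bar N_1)\setminus\{j\}$.

The sets involved are disjoint and of bounded size. Given $Z_1=0$, the prescription has probability at least $c$ for all biases up to $1/2$. It forces $Z_3<0$ and $Z_2=1+Y_j$. Thus $F_3=-1$ and $F_2=Y_j$, so $j$ is pivotal.

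The Margulis–Russo formula gives $E[F_2\mid Z_1=0]\ge c\min(\mu,1/2)$. Equations (4) and (15) now give $\Delta_{K,1}\ge c\mu b$. Q.E.D.

## Appendix III

### Evaluation of the Gain

We prove Theorem 5 from (6) and (8), using the notation of Appendix I. At $\mu=t/\sqrt K$ we have $\sqrt K\,b\to2\varphi(t)$. The error in (8) is $O(K^{-1/2-1/(2d)-1/17})$.

**1) Growing dimension.** Fix $l<i$. The variables $|x_l|^d$ and $|x_i|^d$ have fixed gamma laws. The cosine $\chi$ of the angle between the points satisfies $\sqrt d\,\chi\Rightarrow N(0,1)$. Hence

$$d\log\delta_{li}=\tfrac d2\log2-\tfrac d2\chi+O_P(1).$$

Since $\rho_i^d/K\to1$ in probability, $P(l\in N_i)=\alpha+o(1)$.

A coordinate of a uniform point of the unit ball, multiplied by $\sqrt d$, is asymptotically standard normal. Also $\delta_{li}\to\sqrt2$ in probability. Equation (9) therefore gives $D_{li}/K=1-r+o_P(1)$.

Pass to a subsequence on which $\alpha$ and $r$ converge. The central limit theorem gives $P(V_l\ne V_i)\to u(t,r)$. If $r\to1$, then $\sqrt Kw_{li}\to0$ by (7), as required.

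Otherwise, consider $l\in N_i$ and condition on $S_i=Y_l$. The sum over $N_l\cap N_i$ is a centered hypergeometric variable with variance $Kr(1-r)+o(K)$. It is independent of the sum over $N_l\setminus N_i$. Thus $S_l/\sqrt K$ is asymptotically normal with mean $t(1-r)$ and variance $1-r^2$. By (6),

$$\sqrt K\,Ew_{li}=t\,u(t,r)-\alpha\varphi(t)\left[2\Phi\left(t\sqrt{\frac{1-r}{1+r}}\right)-1\right]+o(1).$$

Since $0\le\sqrt Kw_{li}\le t$ and $\sum_{l<i}2^{1-i}=2$, dominated convergence proves a).

**2) Fixed dimension.** For fixed $l<i$, we have $l\in N_i$ with probability tending to one. By (9), $k=D_{li}$ satisfies $k\sim\kappa_d\delta_{li}D$ in probability. In particular, $k\to\infty$ and $k/K\to0$.

Given $S(A)$ and $S(B)$, exactly $|\zeta|/2$ values of the common sum $S(N_l\cap N_i)$ make the votes differ. By the binomial local limit theorem, each has probability $(2\varphi(t)+o_P(1))/\sqrt K$, and none has probability above $C/\sqrt K$. Since $E|\zeta|\sim2\sqrt{k/\pi}$,

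$$P(V_l\ne V_i)\sim2\varphi(t)\sqrt{k/(\pi K)}.$$

To evaluate $E[V_l\mid S_i=Y_l]$, raise the bias on $A$ from $0$ to $\mu$. Under this conditioning, a label $j\in A$ is pivotal exactly when $S(A\setminus\{j\})=S(B\setminus\{l\})$. These sums are independent and have the same parity. Divided by $\sqrt k$, each is asymptotically standard normal. The local limit theorem for the first sum shows that the probability of equality is asymptotic to $1/\sqrt{\pi k}$, uniformly over this range of biases. The Margulis–Russo formula gives

$$E[V_l\mid S_i=Y_l]\sim\mu\sqrt{k/\pi}.$$

Substitution in (6) yields, in probability,

$$w_{li}\sim\mu\varphi(t)\sqrt{k/(\pi K)}\sim t\varphi(t)\sqrt{\kappa_d\delta_{li}/\pi}\;K^{-1/2-1/(2d)}. \tag{16}$$

**3) Domination.** For every graph,

$$P(V_l\ne V_i)\le Cb(\sqrt k+\mu k).$$

If $k>K/2$, this follows from (2). If $k\le K/2$, write the probability as

$$2\sum_{z>0}P(S_i=-z)\,P(\zeta>z\mid S_i=-z).$$

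Here $P(S_i=-z)\le b$. Conditionally, $\zeta$ has mean at most $\mu k+z/2$ and variance at most $2k$. Chebyshev's inequality proves the bound.

On regular graphs, (9) and (10) give $k\le C_d(1+\delta_{li})D$. Also $b\le CK^{-1/2}e^{-t^2/2}$. By (7), for every $t=\mu\sqrt K$,

$$w_{li}\le C_d(1+\delta_{li})^{1/2}\,t(1+t)e^{-t^2/2}\,K^{-1/2-1/(2d)}.$$

Since $E\delta_{li}\le Ci$, we may take expectations in (16) and sum over the pairs. This proves b).

The same bound and (8) dominate $K^{1/2+1/(2d)}|\Delta_{K,d}(t/\sqrt K)|$ by $C_dt(1+t)e^{-t^2/2}$ when $\mu\le K^{-1/16}$. Larger biases contribute negligibly to the risk, by Lemma 1 and (2). Substituting $\mu=t/\sqrt K$ in Theorem 1 gives

$$K^{3/2+1/(2d)}(R_K-R_{K,d})\to\tfrac12c_d\psi(0)\int_0^\infty t^2\varphi(t)\,dt=\tfrac14c_d\psi(0).$$

This proves c). Q.E.D.
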